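# BAYESIAN OPTIMIZATION BY FILLING DISTANCE UNDER NOISE: SHARP RATES AND A THRESHOLD AT SMOOTHNESS TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimum Filling Distance Search (MFDS) chooses queries to reduce the posterior expected distance from the optimal set to the nearest query. It is meant to explore and exploit with the same evaluations, and we determine when it does so without loss. We assume a known Matérn-$\nu$ prior on the $d$-dimensional torus, Gaussian observation noise and exact maximization of the acquisition function. All rates hold up to logarithmic factors. For one objective and $N$ evaluations, both greedy and one-step-look-ahead MFDS have expected distance $N^{-1/d-1/(2\min\{\nu,2\})}$, while the best policy has $N^{-1/d-\max\{1,\nu-1\}/(2\nu)}$. Thus MFDS is rate-optimal exactly when $\nu\le2$. For $\nu>2$ it loses a power of $N$ because it exploits too well: with probability tending to one, its cumulative regret is $\tilde O(\sqrt N)$. For $\nu>2$ and $2\le m\le d$ independent objectives, we find the optimal rate of covering the Pareto set and attain it by adding a probing phase to MFDS. This rate equals the rate for known objectives exactly when $m\ge4$ and $\nu\ge2(m-1)/(m-3)$.

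## 1 INTRODUCTION

Bayesian optimization (BO) makes some evaluations to learn about the objective, and others because the design is likely to be good. MFDS (Anonymous) proposes one criterion for both purposes: make the optimum, or the whole Pareto set, lie close to the evaluated points. Its authors argue that this combines exploration and exploitation in each query, and their experiments suggest that it tolerates noise well. Their theory treats exact evaluations of one objective, relies on an unverified property of the kernel, and gives no rate.

This leaves two questions. How small can the distance be after $N$ noisy evaluations? Does MFDS get there? We answer both for a single objective with a periodic Matérn-$\nu$ prior. Up to logarithmic factors, the expected distance is $N^{-a}$ with the following exponents $a$.

| | $\nu\le2$ | $\nu>2$ |
|---|---|---|
| MFDS, either version | $1/d+1/(2\nu)$ | $1/d+1/4$ |
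| Best policy | $1/d+1/(2\nu)$ | $1/d+(\nu-1)/(2\nu)$ |

The second term in each entry measures how narrowly the minimizer is localized. The term $1/d$ comes from filling the remaining region with $N$ points. For rough objectives, filling that region is also the best way to learn. For smooth objectives, the informative queries lie far outside it, and one step of look-ahead does not lead MFDS to them. The common choice $\nu=5/2$ is already in the second regime.

For several objectives and $\nu>2$, we determine the optimal rate and give a modification of MFDS that attains it. With two or three objectives, noise always costs a power of $N$. With four or more sufficiently smooth objectives, it costs at most a logarithmic factor.

The main difficulty is that MFDS has no confidence bounds and no forced exploration. It is driven by the posterior law of the minimizer, which has no closed form. We handle this with an inequality valid for every sampling history: either one more query reduces the distance substantially, or the data have already localized the minimizer.

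Section 2 gives the model and Section 3 recalls MFDS. Section 4 derives its rate, Section 5 derives the optimal rates, and Section 6 concludes. The Appendix discusses related work and proves the auxiliary lemmas.

## 2 BAYESIAN OPTIMIZATION WITH NOISY EVALUATIONS

**Single-objective optimization.** The design space is $\mathcal X=\mathbb R^d/\mathbb Z^d$, with its flat distance $|x-x'|$. The objective $f$ is a centered stationary Gaussian process whose kernel has Fourier coefficients
$$\varrho(\omega)\asymp(1+|\omega|)^{-2\nu-d},\qquad \omega\in\mathbb Z^d,\quad \nu>0 .$$
The periodized Matérn-$\nu$ kernel is an example. Paths are continuous, and are $C^2$ if $\nu>2$. The minimizer $x^*$ is almost surely unique (Kim & Pollard, 1990, Lemma 2.6). We put $f^*=f(x^*)$.

A query at $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\tau^2)$ noise, with $\tau>0$. After $t$ queries, $X_t$ is the list of queried points and $\mathcal D_t$ is the data. We write $\mathbb P_t$, $\mathbb E_t$, $\hat f_t$ and $\sigma_t$ for the posterior probability, expectation, mean and standard deviation.

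**Multi-objective optimization.** Here $f=(f_1,\dots,f_m)$ consists of $m\le d$ independent copies of this process, all observed at each query with independent noise. Put $k=m-1$. Let $\mu_f$ be a probability measure on the Pareto set $\mathcal X^*$, measurable in $f$. We require it to be normalized $k$-dimensional volume whenever that volume is positive and finite, as in the MFDS paper. For $m=1$ it is the point mass at $x^*$.

With $d_{\min}(Y,z)=\min_{x\in Y}|x-z|$, the *risk* of a policy is
$$\mathbb E\int d_{\min}(X_N,z)\,\mu_f(dz).$$
Let $V_N$ be its infimum over all policies, including randomized ones.

**Conventions.** Constants $c,C$ depend only on $d,m,\varrho,\tau$, and $N$ is large. Put $s=\min\{\nu,2\}$. The symbol $\Lambda$ denotes a factor of the form $C(\log N)^C$, which may change from line to line. The notations $\tilde O$ and $\tilde\Theta$ hide such factors.

Fix $A\ge10$, large in terms of $d$ and $\nu$. An event is *typical* if it fails with probability at most $N^{-A}$. Set $L=C_0\log N$, with $C_0$ large in terms of $A$ and the model. For a dyadic cube $Q$, let $3Q$ be the concentric closed cube of three times the side. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$.

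We use three standard facts.

**(F1)** Let $Z$ be a centered Gaussian process on a bounded Euclidean set of fixed dimension. Suppose its standard deviation is at most $v$, where $v\ge N^{-C}$, and $\|Z_a-Z_b\|_{L^2}\le N^C|a-b|^c$. By Dudley's bound and the Borell–TIS inequality, typically $\sup|Z|\le Cv\sqrt{\log N}$. This holds simultaneously for polynomially many such processes.

In particular, typically $\|f\|_\infty\le L$, and $\|\nabla^2f\|_\infty\le L$ if $\nu>2$. For $|v|\le r$, the difference $f(x+v)+f(x-v)-2f(x)$ has variance at most $Cr^{2s}\log(2+1/r)$. At $x=x^*$ it is at least $f(x^*+v)-f^*$. Hence, typically,
$$f(x)-\min f\le Lr^s\quad\text{whenever } r\ge N^{-1/(2s)}\text{ and } x\text{ is within } r\text{ of a minimizer.}\tag1$$

**(F2)** Let $w$ be supported in a cube of side $Ch$, with $|\partial^jw|\le ah^{-|j|}$ for $|j|\le\lceil\nu+d/2\rceil$. By Parseval's identity,
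$$\sum_\omega|\hat w(\omega)|^2(h^{-1}+|\omega|)^{2\nu+d}\le Ca^2h^{-2\nu}.$$
This also bounds the squared norm $\|w\|_H^2$ in the reproducing kernel Hilbert space $H$ of $f$. For a sum of such functions with disjoint supports, $a^2$ is replaced by the sum of the squares.

**(F3)** Under any policy, the objectives remain independent Gaussian processes given $\mathcal D_t$. For a bounded linear functional $\ell$ on $H$,
$$\operatorname{Var}_t\ell(f_i)=\sup_{w\in H}\frac{\ell(w)^2}{\|w\|_H^2+\tau^{-2}\sum_{j\le t}w(x_j)^2}.$$
In particular, the average of $f_i$ over $j$ of the queries has posterior variance at most $\tau^2/j$.

For $\nu>2$, let $\Sigma_\eta$ be the set of points where some convex combination of $\nabla f_1,\dots,\nabla f_m$ has norm at most $\eta$. The first-order optimality condition gives $\mathcal X^*\subseteq\Sigma_0$.

**Lemma 1.** *Let $\nu>2$. For all $z\in\mathcal X$, $\eta>0$ and $h\le1/4$,*
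$$\mathbb P_t(z\in\Sigma_\eta)\le C(\eta^2J)^{(d-k)/2},\qquad J=h^{2-2\nu}+\sum_{j\le t:\ \|x_j-z\|_\infty\le h}|x_j-z|^2 .$$

**Proof.** For a unit vector $e$, apply (F2) and (F3) to $w(x)=\langle e,x-z\rangle\psi((x-z)/h)$. This shows that the posterior covariance of $\nabla f_i(z)$ is at least $cJ^{-1}I$.

If $z\in\Sigma_\eta$, some weight is at least $1/m$. The corresponding gradient is then within $m\eta$ of the span of the other $k$ gradients. Condition on those gradients and project onto a $(d-k)$-dimensional subspace orthogonal to them. The projection has density at most $CJ^{(d-k)/2}$. $\square$

For $m=1$ and $h=1/4$, Lemma 1 gives
$$\mathbb P_t\big(|x^*-z|\le\epsilon,\ \|\nabla^2f\|_\infty\le L\big)\le C(L\epsilon)^d\Big(1+\sum_{j\le t}|x_j-z|^2\Big)^{d/2}.\tag2$$

Put $\beta=1/d+1/(2s)$. The next lemma is proved in Appendix A.2.

**Lemma 2.** *Fix a constant $C_1$ and a dyadic $h\in[N^{-1-1/s},1]$.*

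*(a) Let $\nu>2$, and let $M_h$ count the dyadic cubes of side $h$ that meet $\Sigma_{C_1Lh}$. Then $\mathbb EM_h\le\Lambda h^{-k}$. If $m=1$, then $\mathbb EM_h^2\le\Lambda$.*

*(b) Let $m=1$ and $\nu>0$, and let $S_h(f)$ count the dyadic cubes of side $h$ that meet $\{f\le f^*+C_1Lh^s\}$. Then $\mathbb ES_h^\beta\le\Lambda$.*

## 3 MINIMUM FILLING DISTANCE SEARCH

Let $p_t=\mathbb E_t\mu_f$. For nonempty finite sets $Y,B$, define
$$G(Y,\mathcal D_t)=\int d_{\min}(Y,z)\,p_t(dz),\qquad \gamma_t(B\mid Y)=G(Y,\mathcal D_t)-G(Y\cup B,\mathcal D_t).$$
The gain $\gamma_t$ is subadditive in $B$. Put $\Delta_t(Y)=\max_x\gamma_t(x\mid Y)$, and let $x_t^g$ attain $\Delta_t(X_t)$. The MFDS paper proposes two rules. In both, we allow an arbitrary first query and any measurable tie-breaking.

**Greedy MFDS** queries $x_{t+1}=x_t^g$. For this rule, set $X_t'=X_t$ and $U_t=\Delta_t(X_t)$.

**One-step-look-ahead (OSLA) MFDS** maximizes
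$$u_t(x)=\mathbb E_{y\mid x,\mathcal D_t}\Big[\max_{x''}\gamma_{t+1}(\{x,x''\}\mid X_t)\Big]-\Delta_t(X_t),$$
where $\gamma_{t+1}$ uses the posterior after observing $y$ at $x$. The last of its $N$ queries is greedy. For this rule, set $X_t'=X_t\cup\{x_t^g\}$ and $U_t=\max_xu_t(x)$.

Put $W_t=G(X_t',\mathcal D_t)$. Since $p_t$ is a martingale, both rules satisfy
$$\mathbb E_tW_{t+1}=W_t-U_t,\qquad U_t\ge\Delta_t(X_t').\tag3$$
For OSLA, the inequality follows by taking $x=x_t^g$ and letting $x''$ ignore $y$. The risk of either rule is at most $\mathbb EW_{N-1}$.

**Lemma 3.** *(a) If $B$ is covered by $j$ balls of radius $r/2$, then*
$$p_t\{z\in B:d_{\min}(Y,z)>r\}\le2j\Delta_t(Y)/r .$$
*(b) If $Q$ is a cube of side $h$ and $3Q$ contains $j$ points of $Y$, then*
$$p_t\{z\in Q:r<d_{\min}(Y,z)\le2r\}\le C\min\{j+1,\,1+(h/r)^d\}\,\Delta_t(Y)/r .$$

**Proof.** For (a), adding the center of a ball gains at least $r/2$ at each relevant point of that ball. For (b), $Q$ is covered by $C(1+(h/r)^d)$ balls of radius $r/2$. If $2r<h$, the set also lies within $2r$ of the $j$ points, so $Cj$ balls suffice. $\square$

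## 4 CONVERGENCE RATE OF MFDS

In this section $m=1$. The proof has three steps. (1) We partition the design space according to the sampling history and show that few cubes carry posterior mass. (2) We deduce that $W_t$ contracts until it reaches $N^{-\beta}$. (3) For $\nu>2$, we show that the queries then stay too close to $x^*$ to reveal the gradient there.

**Definition 1.** *A dyadic cube $Q$ of side $h$ is heavy at time $t$ if $3Q$ contains at least $h^{-2s}$ of the first $t$ queries, counted with multiplicity.*

**Theorem 1.** *Let $m=1$ and $\nu>0$. Both greedy and OSLA MFDS have risk*
$$\tilde\Theta(N^{-\beta}),\qquad \beta=\frac1d+\frac1{2\min\{\nu,2\}} .$$
*If $\nu>2$, then with probability tending to one, either rule satisfies*
$$\sum_{t\le N}(f(x_t)-f^*)\le\Lambda\sqrt N\qquad\text{and}\qquad d_{\min}(X_N,x^*)\ge N^{-\beta}/\Lambda .$$

The lower bound for $\nu\le2$ holds for every policy and is proved in Section 5.1. We prove the other assertions here.

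For a heavy cube $Q$ of side $h$, let $a_Q(g)$ be the average of $g$ over the queries in $3Q$. Let $\mathcal G_t$ be the set of functions $g$ such that:

- $g$ satisfies (1), and $\|\nabla^2g\|_\infty\le L$ if $\nu>2$;
- $|a_Q(g)-a_Q(\hat f_t)|\le Lh^s$ for every heavy $Q$.

This set is determined by $\mathcal D_t$. Heavy cubes have side at least $N^{-1/(2s)}$, so (F1) and (F3) show that $f\in\mathcal G_t$ is typical.

**Lemma 4.** *Fix $K$. Let $Q,Q'$ be heavy cubes of side $h$. Suppose $g,g'\in\mathcal G_t$ have minimizers within $Kh$ of $Q$ and $Q'$, respectively. Then $3Q'$ contains a point where $g\le\min g+C_KLh^s$.*

**Proof.** Write $\preceq$ for inequality up to an additive $C_KLh^s$. Then
$$a_{Q'}(g)\preceq a_{Q'}(g')\preceq\min g'\le a_Q(g')\preceq a_Q(g)\preceq\min g.\qquad\square$$

The parent of a heavy cube is heavy, and $\mathcal X$ is heavy for $t\ge1$. The maximal cubes that are not heavy therefore form a partition $\mathcal P_t$, with at most $CL$ different side lengths. If $Q\in\mathcal P_t$ has side $h$, then $3Q$ contains at most $2h^{-2s}$ points of $X_t'$, and every point of $Q$ is within $Ch$ of a query.

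Call $Q\in\mathcal P_t$ *live* if $\mathbb P_t(f\in\mathcal G_t,\ x^*\in Q)>0$. Let $n_h$ count the live cubes of side $h$. Apply Lemma 4 to their parents. For a suitable $C_1$ in Lemma 2, this gives
$$n_h\le CS_h(g)\quad\text{for every } g\in\mathcal G_t\text{ with a minimizer in a cube of }\mathcal P_t\text{ of side } h.\tag4$$

**Lemma 5.** *For $1\le t<N$ and $1\le b\le N$, we have $\mathbb EW_t\le C_2L^2b\,\mathbb EU_t+\Lambda b^{-\beta}$.*

**Proof.** Let $\pi_h$ be the posterior probability that $f\in\mathcal G_t$ and $x^*$ lies in a cube of $\mathcal P_t$ of side $h$. Let $I_h$ be the contribution of this event to $W_t$. By (4),
$$\pi_hn_h^\beta\le C\,\mathbb E_tS_h^\beta .$$
Sum Lemma 3(b) over the radii $r_0,2r_0,\dots$, where $r_0\ge N^{-A}$, and use (3). We get
$$I_h\le\pi_hr_0+CL\,n_h\min\{h^{-2s},\,1+(h/r_0)^d\}\,U_t.\tag5$$

If $n_hh^{-2s}\le b$, take $r_0=N^{-A}$. Then $I_h\le N^{-A}+CLbU_t$.

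Otherwise $h<(n_h/b)^{1/(2s)}$. Take $r_0=h(n_h/b)^{1/d}$, which is at most $(n_h/b)^\beta$. If $n_h\le b$, then (5) gives $I_h\le\pi_hr_0+CLbU_t$. If $n_h>b$, then directly $I_h\le C\pi_hh\le C\pi_hr_0$.

In every case,
$$I_h\le CLbU_t+Cb^{-\beta}\,\mathbb E_tS_h^\beta+N^{-A}.$$
Sum over $h$ and add $C\,\mathbb P_t(f\notin\mathcal G_t)$. Taking expectations and applying Lemma 2(b) proves the lemma. $\square$

Choose $b=N/(C_2L^3)$, and let $e_N=\Lambda b^{-\beta}$ be the last term in Lemma 5. By (3),
$$\mathbb EW_{t+1}-e_N\le(1-L/N)(\mathbb EW_t-e_N).$$
Hence
$$\mathbb EW_{N-1}\le e_N+Ce^{-L}\le\Lambda N^{-\beta},\tag6$$
which is the upper bound in Theorem 1.

For the rest of this section, let $\nu>2$. The next lemma, proved in Appendix A.3, says that neither rule returns to a place that is well measured and has been ruled out.

**Lemma 6.** *There are constants $K,c_1$ with the following property. Suppose $U_t\ge N^{-4}$, and a point $x$ and radius $r\in(0,1]$ satisfy*
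$$d_{\min}(X_t,x)\le r,\qquad p_t(B(x,Kr))\le N^{-5},\qquad \sigma_t(x)\le c_1/L .$$
*Then $x$ does not maximize the acquisition function of the rule.*

**Lemma 7.** *With probability tending to one, $R:=\sum_{t\le N}|x_t-x^*|^2\le\Lambda\sqrt N$.*

**Proof.** *Preparation.* If $\|\nabla^2f\|_\infty\le B$, then $|\nabla f|^2\le2B(f-f^*)$. By Lemma 1 with $t=0$, the expected volume of $\{f\le f^*+\eta\}$ on this event is at most $C(B\eta)^{d/2}$. A singular Hessian at $x^*$ would make this volume divided by $\eta^{d/2}$ tend to infinity as $\eta\to0$. Fatou's lemma excludes that almost surely. Since $x^*$ is unique, the event
$$\mathcal E=\{f(x)-f^*\ge|x-x^*|^2/L\text{ for all }x\}$$
has probability tending to one.

By Markov's inequality, we may also assume that $f\in\mathcal G_t$ and $\mathbb P_t(f\notin\mathcal G_t)\le N^{-5}$ for all $t$. Then (2) shows that at least half of $p_t$ lies farther than $N^{-2}$ from $X_t'$. Lemma 3(b) with $Q=\mathcal X$ gives $U_t\ge cN^{-3}$.

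For each dyadic $n\le N/4$, (3) and (6) give a deterministic time $t_n\in[n,2n)$ with $\mathbb EU_{t_n}\le\Lambda n^{-1-\beta}$. By Markov's inequality, we may assume that
$$U_{t_n}\le\Lambda n^{-5/4-1/d}\quad\text{for all such }n.\tag7$$

*The neighborhood of $x^*$ is well sampled.* Fix $t=t_n$. Let $Q^*\in\mathcal P_t$ contain $x^*$, and let $h=h_n$ be its side. Put
$$\tilde p(Q)=\mathbb P_t(f\in\mathcal E\cap\mathcal G_t,\ x^*\in Q).$$
Functions in $\mathcal E$ have $S_{h'}\le CL^d$ at every scale $h'$. By (4), at most $CL^{d+1}$ cubes of $\mathcal P_t$ have $\tilde p(Q)>0$. Let $q=L^{-d-3}$. The probability that $f\in\mathcal E\cap\mathcal G_t$ and $\tilde p(Q^*)<q$ is therefore at most $CL^{-2}$. We may assume $\tilde p(Q^*)\ge q$ at all the times $t_n$.

Let $z\in3Q^*$. Queries outside $3Q^*$ satisfy $|x_j-z|\le C|x_j-x^*|$, and fewer than $h^{-4}$ queries lie inside. Thus
$$1+\sum_{j\le t}|x_j-z|^2\le C(R+h^{-2}).$$
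Set $\epsilon=c(qh^4)^{1/d}L^{-1}(R+h^{-2})^{-1/2}$, so that $\epsilon<h$. Apply (2) to the at most $2h^{-4}$ points of $X_t'$ in $3Q^*$. This is legitimate because (2) holds for all $z$ and $\epsilon$ simultaneously. We obtain
$$p_t\{z\in Q^*:d_{\min}(X_t',z)>\epsilon\}\ge q/2 .$$
By Lemma 3(b), the left side is at most $Ch^{-4}U_t/\epsilon$. Together with (7), this gives
$$(nh^4)^{1+1/d}\le\Lambda\big(R/\sqrt n+(nh^4)^{-1/2}\big)^{1/2}.$$
Therefore $nh^4\le\Lambda(1+R/\sqrt n)^{1/2}$, and so
$$nh_n^2\le\Lambda\big(\sqrt N+N^{3/8}R^{1/4}\big).\tag8$$

*Distant queries are rare.* Consider a query $x=x_{t+1}\ne x^*$ other than the first or the last. Take the largest $n$ with $t_n\le t$. Let $u$ be the largest dyadic number at most $|x-x^*|/(C_3L)$, where $C_3$ is large. Call the query *distant* if $u\ge2h_n$. In that case $u\ge N^{-1/4}$, and the cube of side $u$ containing $x^*$ is heavy.

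We claim that the cube $Q$ of side $u$ containing a distant query is not heavy at time $t$. Suppose it is. Then $d_{\min}(X_t,x)\le r:=2\sqrt d\,u$. Comparing $f(x)$ with $a_Q(f)$ gives $\sigma_t(x)\le Cu\le c_1/L$.

If some $g\in\mathcal G_t$ had a minimizer in $B(x,Kr)$, Lemma 4 would give a point of $3Q$ where $f\le f^*+CLu^2$. On $\mathcal E$, this forces $|x-x^*|\le CLu$, which is impossible for large $C_3$. Hence $p_t(B(x,Kr))\le N^{-5}$. This contradicts Lemma 6 and proves the claim.

For each $u$, the distant queries lie in at most $CL^d$ cubes. Each cube receives at most $u^{-4}+1$ queries while it is not heavy. Distant queries therefore contribute at most $\sum_u\Lambda u^{-2}\le\Lambda\sqrt N$ to $R$.

For each $n$, there are at most $8n$ other queries, all within $CLh_n$ of $x^*$. By (8),
$$R\le\Lambda\big(\sqrt N+N^{3/8}R^{1/4}\big),$$
which implies $R\le\Lambda\sqrt N$. $\square$

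The regret bound follows because $f(x)-f^*\le L|x-x^*|^2$ whenever $\|\nabla^2f\|_\infty\le L$.

Finally, let $\Lambda_0$ be the factor in Lemma 7, and set $\epsilon=N^{-\beta}L^{-2}\Lambda_0^{-1/2}$. If $R\le\Lambda_0\sqrt N$ and $|x_i-x^*|\le\epsilon$, then
$$\sum_j|x_j-x_i|^2\le4\Lambda_0\sqrt N .$$
This last condition depends only on $\mathcal D_N$. Apply (2) to each query that satisfies it. We get
$$\mathbb P\big(d_{\min}(X_N,x^*)\le\epsilon\big)\le o(1)+CN(L\epsilon)^d(\Lambda_0\sqrt N)^{d/2}=o(1).$$
This completes the proof of Theorem 1 for $\nu>2$.

## 5 OPTIMAL RATES

**Theorem 2.** *Suppose that $m=1$ and $\nu>0$, or that $2\le m\le d$ and $\nu>2$. With $k=m-1$ and $1/0=\infty$,*
$$V_N=\tilde\Theta(N^{-\alpha}),\qquad \alpha=\frac{1+(d-k)\min\{\kappa,1/k\}}{d},\qquad \kappa=\frac{\max\{1,\nu-1\}}{2\nu+k}.$$
*For $\nu>2$, the rate is attained by a probing phase followed by either version of MFDS. For $m\ge2$, the optimal risk when $f$ is known in advance is $\tilde\Theta(N^{-1/k})$.*

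For $m=1$, we have $\alpha=\beta$ exactly when $\nu\le2$. For $m\ge2$, we have $\alpha=1/k$ exactly when $\nu(k-2)\ge2k$. These are the two thresholds stated in the abstract.

## 5.1 SINGLE-OBJECTIVE OPTIMIZATION WITH $\nu\le2$

The upper bound is (6). For the lower bound, fix any policy.

**Hiding the fine scales.** Let $h=cN^{-1/(2\nu)}$. Write $f=\bar f+\tilde f$ as a sum of independent stationary processes, where $\tilde f$ has spectrum $\min\{\varrho,h^{2\nu+d}\}$. Then $\operatorname{Var}\tilde f(x)\le Ch^{2\nu}$, and $\bar f$ contains only frequencies $|\omega|\le C/h$.

Let $\mathbb Q$ be the law under which the policy observes $\bar f$ plus noise. Under $\mathbb Q$, the queries are independent of $\tilde f$. Hence
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\frac{N\operatorname{Var}\tilde f(0)}{2\tau^2}\le\frac18$$
for small $c$. By Pinsker's inequality, the total variation distance is at most $1/4$.

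**The minimizer is diffuse given $\bar f$.** By (F1), typically
$$\|\partial^j\bar f\|_\infty\le Lh^{\nu-|j|}\qquad\text{for } 2\le|j|\le\lceil\nu+d/2\rceil+1 .$$
Condition on such an $\bar f$. Put $\delta=c'h/L^2$ and let $\epsilon\le\delta$. Define
$$E(z)=\Big\{g:\ \min_{|x-z|\le\epsilon}g(x)<\min_{2\epsilon\le|x-z|\le h}g(x)\Big\}.$$
If $|x^*-z|\le\epsilon$, then $f\in E(z)$. The sets $E(z)$ and $E(z')$ are disjoint when $3\epsilon\le|z-z'|\le2\delta$.

For $|v|\le\delta$, stationarity of $\tilde f$ gives
$$\mathbb P\big(f\in E(z)\mid\bar f\big)=\mathbb P\big(\tilde f+\bar f(\cdot-v)\in E(z+v)\mid\bar f\big).$$
Put $D=\bar f(\cdot-v)-\bar f$ and $w=(D-D(z))\,\psi((\cdot-z)/(4h))$. On $B(z+v,h)$, the function $\bar f(\cdot-v)$ equals $\bar f+w$ up to a constant.

Apply (F2) with $a=CL|v|h^{\nu-1}$. The Cameron–Martin norm of $w$ for $\tilde f$ is at most $CL|v|/h$, which is at most $1/L$ for small $c'$. The density of $\tilde f+w$ with respect to $\tilde f$ is therefore at most $2$, except on a set of shifted probability $e^{-cL^2}$. Consequently,
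$$\mathbb P\big(f\in E(z)\mid\bar f\big)\le2\,\mathbb P\big(f\in E(z+v)\mid\bar f\big)+N^{-A}.$$
Average over a $3\epsilon$-separated set of at least $c(\delta/\epsilon)^d$ shifts $v$. By disjointness,
$$\mathbb P\big(f\in E(z)\mid\bar f\big)\le C(\epsilon/\delta)^d+N^{-A}.$$

Take $\epsilon=c''\delta N^{-1/d}$ with $c''$ small. A union bound over the queries gives $\mathbb Q(d_{\min}(X_N,x^*)\le\epsilon)\le1/4$. Under $\mathbb P$, this probability is at most $1/2$. The risk is therefore at least $\epsilon/2\ge N^{-\alpha}/\Lambda$. $\square$

## 5.2 SINGLE- AND MULTI-OBJECTIVE OPTIMIZATION WITH $\nu>2$

**Lower bound.** Choose affinely independent points $a_1,\dots,a_m$ within $1/100$ of the origin. Let $f_i^0$ be smooth, equal to $|x-a_i|^2$ on $B(0,1/4)$, and at least $1/32$ elsewhere. Let $\mathcal O$ be a small $C^2$ neighborhood of $f^0$. The prior has full support in $C^2$, so $\mathbb P(\mathcal O)>0$.

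For $f\in\mathcal O$, the origin dominates every point outside $B(0,1/4)$, and the objectives are strongly convex inside. The Pareto set thus consists of the minimizers $x_\lambda$ of $\sum_i\lambda_if_i$, with $\lambda$ in the simplex. By the implicit function theorem, $\lambda\mapsto x_\lambda$ is $C^1$-close to $\lambda\mapsto\sum_i\lambda_ia_i$, and hence is bi-Lipschitz. Therefore
$$\mu_f(B(z,r))\le Cr^k\qquad\text{for all } z,r\text{ and } f\in\mathcal O.\tag9$$
For $k\ge1$, this gives risk at least $cN^{-1/k}$, even if $f$ is known.

Now take a dyadic $h\asymp N^{-1/(2\nu+k)}$. Call a cube $Q$ of side $h$ *crowded* if $3Q$ contains more than $h^{-2\nu}$ of the $N$ queries. There are at most $CNh^{2\nu}$ crowded cubes. On $\mathcal O$, their triples have total $\mu_f$-measure at most $CNh^{2\nu+k}$. This is at most $1/4$ if the constant in $h$ is small.

Let $\epsilon^d=c'h^{(\nu-1)(d-k)}/N$, so that $\epsilon\le h$ for small $c'$. On $\mathcal O$, the ball $B(x_j,\epsilon)$ can meet $\mathcal X^*$ only if $x_j\in\Sigma_{C\epsilon}$. If $x_j$ lies in an uncrowded cube, Lemma 1 applies with $t=N$ and $J\le Ch^{2-2\nu}$. By (9), the balls around these queries have expected $\mu_f$-measure, on $\mathcal O$, at most
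$$CN\epsilon^k(\epsilon h^{1-\nu})^{d-k}=Cc'\le\mathbb P(\mathcal O)/4 .$$
The balls around the other queries lie in triples of crowded cubes. The risk is therefore at least $\epsilon\,\mathbb P(\mathcal O)/2$. Combining the two bounds gives $V_N\ge cN^{-\alpha}$.

**Probing phase.** Start with $\mathcal X$ as the only active cube. For $h=1,\frac12,\frac14,\dots$, do the following.

1. In each active cube, evaluate $\lceil h^{-2\nu}\rceil$ times at every node of a regular tensor grid with $\lceil\nu\rceil+1$ nodes per coordinate. Interpolate the averages of each objective by a tensor-product polynomial.
2. Let $K_h$ be the set of points in active cubes where some convex combination of the polynomial gradients has norm at most $Lh^{\nu-1}$.
3. Activate the children that meet $K_h$.

Stop when no cube is active, or before a level that would bring the total cost above $N/2$. Let $K$ be the last set $K_h$. Spend the remaining budget on either version of MFDS.

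**Upper bound.** Put $q=\lceil\nu\rceil$. On a Fourier mode of frequency $\omega$, the gradient error of interpolation is at most $C\min\{h^q|\omega|^{q+1},|\omega|\}$. Summing its square against $\varrho$ gives variance at most $Ch^{2\nu-2}$. The noise contributes the same order. By (F1), typically all gradient errors are at most $Lh^{\nu-1}$. On this event,
$$\mathcal X^*\subseteq K_h\subseteq\Sigma_{2Lh^{\nu-1}}$$
at every level.

Take $C_1=4$ in Lemma 2(a), and let $Z=\max h^kM_h$ over dyadic $h\in[1/N,1]$. Level $h$ has at most $M_h$ active cubes and costs at most $CZh^{-2\nu-k}$. The final level therefore has $h\le C(Z/N)^{1/(2\nu+k)}$.

Let $b=\lceil N/L\rceil$. We claim that $b$ points cover $K$ to within $C(Z/b)^\alpha$. This is trivial if $Z\ge cb$. Otherwise, choose a dyadic
$$\eta\asymp(Z/b)^{\min\{\kappa,1/k\}}\qquad\text{with}\qquad \eta\ge h^{\nu-1}\quad\text{and}\quad Z\eta^{-k}\le b .$$
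Then $K$ lies in at most $Z\eta^{-k}$ cubes of side $\eta$. Equal grids in these cubes give covering radius at most
$$C\eta\,(Z\eta^{-k}/b)^{1/d}\le C(Z/b)^\alpha .$$
We have $\alpha\le1$ if $m\ge2$, and $\alpha\le2$ if $m=1$. Lemma 2(a) therefore gives $\mathbb EZ^\alpha\le\Lambda$. So there is a set $Y$ of $b$ points, determined by the probing data, with $\mathbb EG(Y,\mathcal D_t)\le\Lambda N^{-\alpha}$ for all $t\ge N/2$.

By (3) and subadditivity, $bU_t\ge W_t-G(Y,\mathcal D_t)$. Iterating from time $\lceil N/2\rceil$ gives
$$\mathbb EW_{N-1}\le\Lambda N^{-\alpha}+Ce^{-L/3}\le\Lambda N^{-\alpha}.$$

If $f$ is known and $k\ge1$, the same covering of $\Sigma_0$ with $\eta\asymp(Z/b)^{1/k}$ gives risk at most $\Lambda N^{-1/k}$. $\square$

## 6 CONCLUSIONS & FUTURE RESEARCH

Under a periodic Matérn prior and Gaussian noise, single-objective MFDS combines exploration and exploitation at the optimal rate exactly up to smoothness two. For smoother objectives, a separate probing phase restores optimality, and it does so for any $m\le d$ objectives.

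We have not determined the rate of unmodified MFDS for $m\ge2$, or the optimal rate for $m\ge2$ and $\nu\le2$. Domains with boundary, unknown hyperparameters and the exact logarithmic factors also remain open.

## REFERENCES

Anonymous. Bayesian optimization by minimum filling distance search. Manuscript.

J. Bect, F. Bachoc, and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 2019.

S. Bubeck, R. Munos, and G. Stoltz. Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 2011.

J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.

S. Iwazaki. Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. *NeurIPS*, 2025.

N. B. Keskin and A. Zeevi. Dynamic pricing with an unknown demand model: Asymptotically optimal semi-myopic policies. *Operations Research*, 2014.

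J. Kim and D. Pollard. Cube root asymptotics. *Annals of Statistics*, 1990.

H. Luschgy and G. Pagès. Greedy vector quantization. *Journal of Approximation Theory*, 2015.

G. Molchan. Maximum of a fractional Brownian motion: Probabilities of small values. *Communications in Mathematical Physics*, 1999.

K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

H. Ota. Sharp bounds for near-maximizers of Gaussian processes. arXiv:2611.16233, 2026.

T. Paquier, A. B. Tsybakov, F. Portier, and M. M. Kalan. Minimax optimality for sequential gradient-free minimization of smooth functions and their derivatives. arXiv:2609.18678, 2026.

B. T. Polyak and A. B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. *Problems of Information Transmission*, 1990.

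J. Scarlett. Tight regret bounds for Bayesian optimization in one dimension. *ICML*, 2018.

Z. Wang, V. Y. F. Tan, and J. Scarlett. Tight regret bounds for noisy optimization of a Brownian motion. arXiv:2001.09327, 2020.

Y. Zheng, H. Wang, W. Wang, and S. H. Ng. Simultaneous near-optimal region identification in continuous simulation optimization: Minimax complexity and adaptive sampling. arXiv:2611.13489, 2026.

M. Zuluaga, G. Sergent, A. Krause, and M. Püschel. Active learning for multi-objective optimization. *ICML*, 2013.

# A APPENDIX

## A.1 RELATED WORKS

Most rates for noisy optimization concern regret or a recommended point. The localization exponent $(\nu-1)/(2\nu)$ for smooth, strongly convex objectives is due to Polyak & Tsybakov (1990). Recent worst-case results include Paquier et al. (2026) for regret and Zheng et al. (2026) for near-optimal regions. Under a Gaussian process prior, $\tilde O(\sqrt N)$ regret is known for smooth kernels in one dimension (Scarlett, 2018), for Brownian motion (Wang et al., 2020), and for GP-UCB with sufficiently smooth kernels (Iwazaki, 2025). These works do not study the distance to the nearest query, or MFDS.

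For a fixed target measure, MFDS is greedy quantization, and Lemma 3 is related to the micro–macro inequality used by Luschgy & Pagès (2015). The supermartingale view of sequential design appears in Bect et al. (2019), and the martingale identity behind (3) appears in the MFDS paper. The greedy recursion is that of Nemhauser et al. (1978). The probing phase is a form of successive elimination, as used for Pareto sets by Zuluaga et al. (2013).

The conflict between low regret and accurate identification is familiar from bandits (Bubeck et al., 2011) and dynamic pricing (Keskin & Zeevi, 2014). The use of stationarity in Section 5.1 follows an idea of Molchan (1999). Grill et al. (2018) count near-optimal intervals of Brownian motion, and Ota (2026) studies near-maximizers of general Gaussian processes. The proof of Lemma 2(b) uses the threshold argument of the isolation lemma (Mulmuley et al., 1987).

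## A.2 PROOF OF LEMMA 2

Both counts are at most $h^{-d}$. Since $A$ is large, we may restrict to typical events.

**Part (a).** If all Hessians are bounded by $L$, every counted cube has its center in $\Sigma_{CLh}$. By Lemma 1 with $t=0$, this has probability at most $C(Lh)^{d-k}$. This proves the first-moment bound.

Let $m=1$, let $x\ne y$, and let $e$ be a unit vector. There is a $w\in H$ with
$$\nabla w(x)=0,\qquad\nabla w(y)=e,\qquad\|w\|_H\le C/|x-y| .$$
If $|x-y|\le1/8$, take $w(z)=\frac12(z-x)^\top B(z-x)\,\psi(4(z-x))$, where $B$ is symmetric, $B(y-x)=e$ and $\|B\|=1/|x-y|$. Otherwise, take a bump of fixed width at $y$.

The covariance of $\nabla f(y)$ given $\nabla f(x)$ is therefore at least $c|x-y|^2I$. Hence
$$\mathbb P(x,y\in\Sigma_{CLh})\le C(Lh)^{2d}|x-y|^{-d}.$$
Summing over pairs of centers gives $\mathbb EM_h^2\le\Lambda$.

**Part (b).** If $\nu>2$, then typically $|\nabla f|^2\le2L(f-f^*)$. Thus $S_h\le M_h$, with a different constant $C_1$. Since $\beta\le5/4$, part (a) applies.

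Let $\nu\le2$, and first assume $h\le1/4$. Color the cubes of side $h$ by the parities of their coordinates, and fix one of the $2^d$ colors. For a cube $Q$ with center $z_Q$, put $\psi_Q=\psi((\cdot-z_Q)/h)$. Within the color, these functions have disjoint supports.

By (F2), for small $c$ the map $(a_Q)\mapsto ch^\nu\sum_Qa_Q\psi_Q$ is a contraction from $\ell^2$ into $H$. We may therefore write
$$f=f'+ch^\nu\sum_Q\zeta_Q\psi_Q,$$
where the $\zeta_Q$ are independent standard normal variables, independent of $f'$.

Fix a level $a$ and condition on $f'$. There are thresholds $\vartheta_Q$ such that
$$\inf_Qf=a+ch^\nu(\zeta_Q-\vartheta_Q).$$
Put $\theta=1/(4L)$. Say that $Q$ *hits* if $\zeta_Q<\vartheta_Q$. Say that it *nearly hits* if $\max\{\vartheta_Q,-L\}\le\zeta_Q\le\vartheta_Q+\theta$.

The normal density $\varphi$ satisfies $\varphi(v)\le2\varphi(v-\theta)$ for $v\ge-L$. A near hit is therefore at most twice as likely as a hit. If $T$ counts the near hits, independence gives
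$$\mathbb E\big[(3/2)^T\,\mathbf 1\{\text{no cube hits}\}\mid f'\big]=\prod_Q\Big(1-\mathbb P(Q\text{ hits}\mid f')+\tfrac12\mathbb P(Q\text{ nearly hits}\mid f')\Big)\le1 .$$
If $f^*\ge a$, no cube hits. Hence $\mathbb P(f^*\ge a,\ T\ge j)\le(2/3)^j$.

Let $\eta=c\theta h^\nu/2$. Take a union bound over the colors and the polynomially many levels $a\in\eta\mathbb Z\cap[-2L,2L]$. Typically all $|\zeta_Q|\le L$, and one of these levels lies in $[f^*-\eta,f^*]$. Thus, typically, at most $CL$ cubes of side $h$ meet $\{f\le f^*+c\theta h^\nu/2\}$.

For the given $h$, apply this conclusion at a dyadic scale $h'\asymp L^{2/\nu}h$ with $c\theta h'^\nu/2\ge C_1Lh^\nu$. It gives $S_h\le CL^{1+2d/\nu}$ typically. If $h'>1/4$, the same bound follows from $S_h\le h^{-d}$. $\square$

## A.3 PROOF OF LEMMA 6

Write $X=X_t$, $\Delta=\Delta_t(X)$, $U=U_t$ and $\gamma(B)=\gamma_t(B\mid X)$.

**Direct gain.** Let $Y\supseteq X$ be finite. Adding $x$ to $Y$ gains at most $r$ at any point $z$, and gains nothing unless $d_{\min}(Y,z)>|z-x|$. By Lemma 3(a), the points with this property in the annulus $\rho<|z-x|\le2\rho$ have mass at most $C\Delta_t(Y)/\rho$. Summing over $\rho=2^iKr$ gives, for large $K$,
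$$\gamma_t(x\mid Y)\le N^{-5}+\tfrac18\Delta_t(Y).\tag{10}$$
Taking $Y=X$ proves the lemma for the greedy rule.

**Look-ahead.** Now consider OSLA. Since the second point may ignore the observation, every pair satisfies $\gamma(\{x',x''\})\le\Delta+U$. Hence
$$\Delta_t(X\cup\{x''\})\le\Delta+U-\gamma(x'').$$
Apply (10) with $Y=X\cup\{x''\}$ and use $\gamma(x'')\le\Delta$. For every $x''$,
$$\gamma(\{x,x''\})\le\Delta+U/8+N^{-5}.$$

Define
$$\Phi_{x''}(z)=d_{\min}(X\cup\{x_t^g\},z)-d_{\min}(X\cup\{x,x''\},z).$$
Its positive part is the gain from adding $x$ and $x''$ to $X_t'$. By the preceding bound, (3) and subadditivity,
$$\int\Phi_{x''}\,dp_t\le U/8+N^{-5},\qquad\int(\Phi_{x''})_+\,dp_t\le2U.\tag{11}$$
Let $p^y$ be the posterior law of $x^*$ after observing $y$ at $x$. The martingale property gives
$$u_t(x)=\mathbb E_y\max_{x''}\int\Phi_{x''}\,dp^y .$$

Write $\sigma=\sigma_t(x)$, $a=f(x)-\hat f_t(x)$ and $v=y-\hat f_t(x)$. The update multiplies the posterior law of $f$ by a factor whose logarithm is
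$$\frac12\log\Big(1+\frac{\sigma^2}{\tau^2}\Big)+\frac{2va-a^2}{2\tau^2}-\frac{v^2\sigma^2}{2\tau^2(\tau^2+\sigma^2)}.$$
The conditions $|a|\le\sigma\sqrt L$ and $|v|\le\sqrt{(\tau^2+\sigma^2)L}$ each fail with probability at most $N^{-5}$. When both hold, the logarithm has absolute value at most $C\sigma L$. For small $c_1$, the factor then lies in $[15/16,17/16]$.

The functions $\Phi_{x''}$ are uniformly bounded, so the exceptional events contribute at most $CN^{-5}$ after averaging over $y$. Treating positive and negative parts separately and using (11), we obtain
$$u_t(x)\le\max_{x''}\Big[\frac{15}{16}\int\Phi_{x''}\,dp_t+\frac18\int(\Phi_{x''})_+\,dp_t\Big]+CN^{-5}\le\frac38U+CN^{-5}<U.\qquad\square$$
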